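# A Polylogarithmic-Time Parallel Algorithm for Finding a Blocking Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a blocking flow in an $n$-vertex, $m$-arc network can be found deterministically in polylogarithmic time with polynomially many processors. The network need not be acyclic, and the capacities may be arbitrary nonnegative reals, provided that addition, subtraction, comparison and halving take unit time. For integer capacities written in binary, the problem is in NC. This answers a question raised by Goldberg and Tarjan in 1988. Our method reduces the problem to $O(\log^2 n)$ minimum-cost circulation problems with polynomially bounded integer data, which we solve with the recent NC algorithm for weighted bipartite matching. A randomized implementation, correct with high probability, runs in $\tilde O(\sqrt n)$ time with only $n+m/\sqrt n$ processors.

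## 1 Terminology

Throughout, $G=(V,E)$ is a directed graph with $n$ vertices and $m$ arcs. It may have loops and parallel arcs. We state bounds for inputs with $n-1\le m\le n^2$, and $\tilde O$ suppresses factors polylogarithmic in $n$.

A *cycle* is a simple directed cycle, and an arc set without cycles is *acyclic*. A *circuit* is a nonempty closed walk that may traverse arcs in either direction but uses no arc twice. The words *forest* and *component* also disregard directions. The components of $F\subseteq E$ are those of $(V,F)$. We write $\nu(F)$ for the number of arcs of $F$ outside a spanning forest of $F$. Deleting an arc lowers $\nu$ by one if the arc lies on a circuit, and leaves $\nu$ unchanged otherwise. The set $\mathrm{core}(F)$ consists of the arcs that lie on cycles in $F$. We call $F$ *strong* if $\mathrm{core}(F)=F$. Every core is strong, and the components of a strong set are strongly connected.

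For a real function $x$ on the arcs, the *excess* $\partial x(v)$ is the sum of $x$ over the arcs entering $v$ minus its sum over the arcs leaving $v$. We abbreviate $\{a\in E: x(a)>\alpha\}$ to $[x>\alpha]$, and define $[x\ge\alpha]$ similarly. A *circulation* is a function $x\ge0$ with $\partial x=0$.

A *network* consists of $G$, capacities $u\ge 0$ on the arcs, and distinct vertices $s$ and $t$. A *flow* is a function $0\le f\le u$ whose excess is nonnegative at $t$ and zero outside $\{s,t\}$. It *saturates* an arc $a$ if $f(a)=u(a)$, and it is *blocking* if it saturates some arc of every directed path from $s$ to $t$. Likewise, a circulation $x\le u$ is *maximal* if it saturates some arc of every cycle.

We work on an EREW PRAM that can add, subtract, compare and halve real numbers in unit time. Bit complexity is treated in Section 4. We make free use of sorting, list ranking, connected components, spanning forests, bridges and subtree sums. All of these take polylogarithmic time with a linear number of processors [14].

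A *small problem* asks for an integral minimum-cost circulation in a graph with $O(n)$ vertices and $O(m)$ arcs whose capacities and costs are integers of magnitude $n^{O(1)}$.

## 2 Perspective

Blocking flows are the basic step of Dinic's maximum flow algorithm [7] and of a minimum-cost circulation algorithm of Goldberg and Tarjan [10]. Shiloach and Vishkin [21] found them in $O(n\log n)$ parallel time in layered networks. Goldberg and Tarjan [9] obtained this time bound for all acyclic networks, with $m$ processors, and Vishkin [24] lowered the number of processors to $n$. For unrestricted capacities, we know of no later improvement by more than polylogarithmic factors. The recent account in [15] also gives $\tilde O(n)$ time and $\tilde O(n^2)$ work. Goldberg and Tarjan asked whether the problem, in layered, acyclic or general networks, is in NC or is P-complete, and whether it can at least be solved in $O(n^\epsilon)$ time for some $\epsilon<1$.

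Faster algorithms are known when the number of layers or the capacities are restricted. Cheriyan and Maheshwari [5] gave a randomized NC algorithm for three-layer networks. For $h$ layers and polynomially bounded integer capacities, Haeupler, Hershkowitz and Saranurak [12] achieve $\tilde O(h^3)$ time with $m$ processors. With such capacities one can also compute a maximum flow outright. This reduces to bipartite matching, which is in randomized NC [16, 19] and, by the work of Chatterjee, Ghosh, Gurjar, Raj and Thierauf [4], in NC. The randomized algorithm of van den Brand, Gholizadeh, Jiang and de Vos [3] does it in $\tilde O(\sqrt n)$ time and $\tilde O(m+n^{3/2})$ work. For larger capacities, however, the running times of these maximum flow methods grow at least linearly with the number of bits. Some such dependence is to be expected, because the maximum flow problem is P-complete [11].

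We show that blocking flows need neither restriction. Section 3 describes a reduction to small problems, which we call the *median method*. Section 4 implements it deterministically in polylogarithmic time (Theorem 4.3). Section 5 gives a randomized implementation with $\tilde O(\sqrt n)$ time and $n+m/\sqrt n$ processors (Theorem 5.2). Up to logarithmic factors, the latter is $\sqrt n$ times faster than the algorithms of [9, 24] and does no more work than either.

Several of our tools are borrowed. Rounding to a polynomial range and contracting arcs with ample room are standard in strongly polynomial flow algorithms [6, 20, 22]. Goldberg and Rao [8] route flow through contracted strong components by means of an in-tree and an out-tree. Tarjan [23] recurses on the strong components at a median threshold and on the contracted graph in order to compute a clustering. Canceling many disjoint circuits at once is familiar from parallel matching algorithms such as [2], and Lemma 5.1 adapts a counting argument of Liu, Sachdeva and Yu [17]. What we add is a way to handle the large and the small capacities simultaneously and then reconcile the two answers exactly.

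## 3 The Median Method

It suffices to find maximal circulations. Given a network, add an arc $(t,s)$ whose capacity exceeds the sum of all the others. No circulation within the capacities saturates this arc, so a maximal one restricts to a blocking flow.

We work with unused capacity rather than with flow. A *remainder* of $u$ is a function $r$ such that
$$0\le r\le u,\qquad \partial r=\partial u,\qquad [r>0]\text{ is acyclic}.$$
Thus $r$ is a remainder exactly when $u-r$ is a maximal circulation. Let $N$ be the least power of two greater than $\max\{m+1,8\}$. We keep $N$ fixed throughout the recursion, so every graph whose remainder we seek has fewer than $N$ arcs.

Informally, an arc is wide if it lies on a cycle of arcs of large capacity, and narrow otherwise. The method splits the arcs at the median width and solves two problems in parallel: one on wide arcs, and one on narrow arcs with the wide arcs contracted. The flow found in the second problem must then be carried across the contracted arcs, and this disturbs the answer to the first. To prepare for this, we start by sending a reserve of flow through every wide arc. The disturbance is much smaller than the reserve, so it can be repaired with no risk of making a flow negative.

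The method uses four subroutines. The last two modify a current function $r\ge0$, keeping it nonnegative and preserving $\partial r$.

- *Cover*$(F)$ returns an integral circulation $z$ with $1\le z\le N$ on $\mathrm{core}(F)$ and $z=0$ elsewhere. In particular, it identifies $\mathrm{core}(F)$.
- *Route*$(H,d)$ requires a strong set $H$ and a function $d$ on the vertices that sums to zero on each component of $H$. It returns a function $y$ on $H$ with $\partial y=d$ and $0\le y\le\|d\|_1$, such that $[y>0]$ is a union of two forests.
- *Trim*$(F,A,\Delta,\epsilon)$ requires that $0<\epsilon\le\Delta\le N^7\epsilon$ and that every cycle in $F$ that meets $A$ have an arc with $r\le\Delta$. It subtracts from $r$ a circulation on $F$ that is at most $N\Delta$ on each arc. Afterward, no cycle in $F\cap[r>\epsilon]$ meets $A$.
- *Repair*$(H,\Delta)$ requires that $H$ be strong, that $\Delta>0$, and that $H\cap[r>\Delta]$ be acyclic. It changes $r$ only on $H$ and raises no value by more than $\Delta$. Afterward, $H\cap[r>0]$ is acyclic.

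Let $G/H$ denote the graph with arc set $E\setminus H$ obtained by contracting each component of $H$ to a vertex. The following steps compute a remainder of $u$.

**Step 1 (clean).** Set $r=u$, and then set $r=0$ on all loops. Arcs outside $\mathrm{core}[r>0]$ now have their final values; remove them from $E$. If $E$ is empty, stop.

**Step 2 (find the median).** Let $M$ be the largest capacity such that $|\mathrm{core}[u\ge M]|\ge|E|/2$. Put
$$\lambda=M/N^2,\qquad \sigma=M/N^3,\qquad \delta=M/N^7.$$

**Step 3 (send the reserve).** Let $K=\mathrm{core}[u\ge\lambda]$. Subtract $\sigma\cdot\textit{Cover}(K)$ from $r$.

**Step 4 (trim below the median).** Call *Trim*$(E,\,E\setminus K,\,\lambda,\,\delta)$. Let $H=\mathrm{core}[r>\delta]$.

**Step 5 (trim at the median).** Call *Trim*$(H,\,H\setminus\mathrm{core}[u>M],\,M,\,\delta)$. Let $J=\mathrm{core}(H\cap[r>\delta])$.

**Step 6 (recurse).** Using the current values of $r$ as capacities, find remainders in $G/H$ and in $(V,J)$, in parallel. Replace $r$ by these remainders on $E\setminus H$ and on $J$, respectively.

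**Step 7 (restore the excesses).** Add *Route*$(H,\,\partial u-\partial r)$ to $r$.

**Step 8 (repair).** Call *Repair*$(H,\,N^3\delta)$.

We first implement the subroutines and then analyze these steps.

**Lemma 3.1** If a circulation $x$ is a positive combination of cycles, each containing an arc with $x\le\Delta$, then $x\le N\Delta$.

*Proof:* Charge the coefficient of each cycle to such an arc. No arc is charged more than $\Delta$, so the coefficients sum to at most $N\Delta$. ∎

**Lemma 3.2** Each of *Cover*, *Route* and *Trim* can be implemented with at most two small problems.

*Proof:* For *Cover*, replace each arc of $F$ by two copies, one of capacity $1$ and cost $-1$, the other of capacity $N-1$ and cost $0$. No circulation uses an arc outside the core. Adding up one cycle through each arc of the core gives a circulation with values between $1$ and $N$ there. Hence an optimal circulation fills the first copy of every arc of the core. Merging the copies gives $z$.

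For *Route*, choose a root in each component of $H$. Each component is strongly connected and so has fewer than $N$ vertices. Give the arcs of $H$ capacity $N$ and cost $1$. From each nonroot vertex add an arc to its root, of capacity $1$ and cost $-N$. In an optimal circulation, the arcs of $H$ that carry flow are acyclic, since cycles in $H$ have positive cost. All flow therefore passes through new arcs, and no arc of $H$ is saturated. It follows that every new arc is used, since an unused one would close a negative cycle of unsaturated arcs.

Each nonroot vertex can thus select an entering arc of $H$ that carries flow. The selected arcs form spanning trees directed away from the roots. The same computation on the reversed graph gives spanning trees directed toward the roots. Along these trees, send $-d(v)$ units to the root from each $v$ with $d(v)<0$, and $d(v)$ units from the root to each $v$ with $d(v)>0$. The result has excess $d$, and each of the two forests puts at most $\|d\|_1/2$ on any arc.

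For *Trim*, give each arc of $F$ the capacity
$$c=\lfloor\min\{r,2N\Delta\}/\epsilon\rfloor\le2N^8.$$
Give it cost $-N$ if it is in $A$ and cost $1$ otherwise. Cycles that meet $A$ have negative cost, and all others have positive cost. Let $y$ be an optimal integral circulation, and let $x=\epsilon y\le r$. By optimality, every cycle in a decomposition of $y$ meets $A$, so $x\le N\Delta$ by Lemma 3.1.

Suppose that $r-x>\epsilon$ all along a cycle in $F$ that meets $A$. On its arcs we have $\min\{r,2N\Delta\}\ge x+\epsilon$, and hence $c\ge y+1$. Adding this cycle to $y$ would lower the cost, a contradiction. Thus subtracting $x$ from $r$ has the required effect. ∎

*Trim* makes values small but need not make them zero. To produce exact zeros we use an operation *Flatten*$(H,\theta)$, defined for a strong set $H$ and a threshold $\theta>0$. Until the end of the proof of Lemma 3.4, all functions and arc sets are restricted to $H$.

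Let $B=[r>\theta]$, and let $T$ be a spanning forest of $B$. Let $w$ equal $r$ outside $B$ and zero on $B$. *Flatten* first replaces $r$ by $r-w+\textit{Route}(H,\partial w)$. It then sets $A=[r>0]\setminus B$ and $Y=T\cup A$. Note that $Y$ is a union of three forests.

Finally, *Flatten* *cancels* $Y$, by repeating the following *round* until $Y$ is a forest. Choose a nonempty family of arc-disjoint circuits in $Y$. Orient each so that at least as many of its arcs in $A$ point backward as forward. Since $T$ is a forest, each circuit meets $A$ and therefore has a backward arc. On each circuit, take the least value of $r$ on a backward arc, subtract it from the backward arcs, and add it to the forward arcs. Delete from $Y$ the arcs whose value is now zero.

A round with $j$ circuits lowers $\nu(Y)$ by at least $j$, because deleting one arc from a circuit leaves the other circuits intact. We postpone the choice of circuits to Sections 4 and 5.

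**Lemma 3.3** *Flatten* preserves $\partial r$, keeps $r$ nonnegative, and changes no value by more than $N^3\theta$. At its end, $\nu[r>0]\le\nu(B)$.

*Proof:* The first two claims are immediate. Since $\|\partial w\|_1\le2N\theta$, the initial replacement changes each value by at most $2N\theta$. After it, the sum $S$ of $r$ over $A$ is at most $2N^2\theta$.

Let $g$ be the total change made by canceling. By the choice of orientations, no round increases the sum of $r$ over $A$. Therefore $\sum_{a\in A}|g(a)|\le2S$. Now delete an arc $a$ from $T$, and consider the vertex set of the tree that contains its tail. Every other arc of $T\cup A$ that enters or leaves this set belongs to $A$. As $\partial g=0$, we get $|g(a)|\le2S$. The overall change on any arc is thus at most $2N\theta+4N^2\theta\le N^3\theta$.

At the end, $[r>0]$ is contained in the union of the forest $Y$ and $B\setminus T$. Hence $\nu[r>0]\le|B\setminus T|=\nu(B)$. ∎

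*Repair* is shown in Figure 1. It maintains an acyclic set $L$ of arcs whose values are too large to be driven to zero, and it closes the gap between $\nu(L)$ and $\nu[r>0]$ by bisection.

```
procedure Repair(H, Δ).
begin
    L ← ∅;
    while ν[r > 0] > ν(L) do begin
        θ ← Δ/N^5;  ε ← θ/N^2;
        Trim(H, H, Δ, ε);
        B ← [r > θ];
        if 2ν(B) ≥ ν(L) + ν[r > 0]
            then begin L ← B;  Δ ← ε end
            else begin Flatten(H, θ);  Δ ← Δ/N end;
    end;
end.
```

Figure 1: The *Repair* procedure.

**Lemma 3.4** *Repair* meets its specification and performs at most $\log_2N$ iterations.

*Proof:* We claim that whenever the loop condition is tested,

(i) $[r>\Delta]$ is acyclic, and

(ii) $r>N^2\Delta$ on $L$.

Both hold initially. Consider an iteration, and let $\Delta$ denote the value at its start. By (i), the call to *Trim* is valid. After it, $[r>\epsilon]$ is acyclic and $r>(N^2-N)\Delta>\theta$ on $L$. In particular, $L\subseteq B\subseteq[r>0]$.

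In the first branch, the new threshold is $\epsilon$ and $r>\theta=N^2\epsilon$ on $B$, so (i) and (ii) hold again. In the second branch, *Flatten* changes each value by at most $N^3\theta=\Delta/N^2$. An arc whose value now exceeds $\Delta/N$ had value greater than $\Delta/N-\Delta/N^2>\epsilon$ just before, which gives (i). On $L$ we have $r>(N^2-N-1)\Delta\ge N^2(\Delta/N)$, which gives (ii).

The gap $\nu[r>0]-\nu(L)$ is a nonnegative integer, initially less than $N$. *Trim* does not increase it. The first branch raises $\nu(L)$ at least to the midpoint of $\nu(L)$ and $\nu[r>0]$. By Lemma 3.3, the second branch lowers $\nu[r>0]$ below that midpoint. Hence the gap is zero after at most $\log_2N$ iterations.

At that time $L\subseteq[r>0]$ and the two sets have the same value of $\nu$. No arc outside $L$ lies on a circuit of $[r>0]$, since deleting it would leave a superset of $L$ with a smaller value of $\nu$. By (i) and (ii), $L$ is acyclic. Therefore $[r>0]$ is acyclic.

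Only *Flatten* raises values, by at most $\Delta/N^2$ per call, and $\Delta$ shrinks by a factor of at least $N$ in each iteration. The total increase on an arc is thus less than the initial $\Delta$. ∎

We return to Steps 1–8. After Step 1, all capacities in $E$ are positive and $E$ is strong, so $M$ exists and is positive. Step 3 subtracts between $\sigma$ and $N\sigma=\lambda$ on each arc of $K$, so it leaves $0\le r\le u$. A cycle that meets $E\setminus K$ has an arc with $u<\lambda$, and a cycle not contained in $\mathrm{core}[u>M]$ has an arc with $u\le M$. Thus the calls to *Trim* in Steps 4 and 5 are valid.

**Lemma 3.5** We have $H\subseteq K$, and each recursive call receives at most $|E|/2$ arcs.

*Proof:* The guarantee of *Trim* gives $H\subseteq K$ and $J\subseteq\mathrm{core}[u>M]$. By the maximality of $M$, the latter set has fewer than $|E|/2$ arcs. After Step 4, every arc with $u\ge M$ has $r\ge M-\lambda-N\lambda>\delta$. Hence $H\supseteq\mathrm{core}[u\ge M]$, and $|E\setminus H|\le|E|/2$. ∎

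**Lemma 3.6** The median method returns a remainder of $u$.

*Proof:* We use induction on the number of arcs. Step 1 changes no excess, and an arc removed in that step cannot lie on a cycle of positive arcs in the output. So we consider only the arcs that remain.

At the start of Step 6 we have $\partial r=\partial u$. The vertices of $G/H$ are the strongly connected components of $(V,[r>\delta])$ as it stood after Step 4, and Step 5 changes nothing outside $H$. Consequently, every cycle of $G/H$ has an arc with $r\le\delta$. By induction, Step 6 subtracts from $r$ a circulation on $J$ and a circulation $x$ of $G/H$. Lemma 3.1 gives $x\le N\delta$.

Regard $x$ as a function on the arcs of $G$. Then $d=\partial u-\partial r=\partial x$ sums to zero on each component of $H$, and $\|d\|_1\le2N^2\delta$. Thus Step 7 is valid. It restores $\partial r=\partial u$ and raises each value by at most $2N^2\delta$.

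After Step 6, the set $H\cap[r>\delta]$ is acyclic. Indeed, Step 6 raises no value, so a cycle in this set would lie in $J$, where the positive arcs are now acyclic. After Step 7, therefore, $H\cap[r>N^3\delta]$ is acyclic, and Step 8 is valid.

The final $r$ is nonnegative and satisfies $\partial r=\partial u$. Outside $H$, no step raises it. Since $H\subseteq K$, we have $r\le u-\sigma$ on $H$ after Step 6, and Steps 7 and 8 add at most
$$2N^2\delta+N^3\delta\le N^4\delta=\sigma.$$
Hence $r\le u$.

Finally, suppose that $[r>0]$ contains a cycle. By Step 8, the cycle does not lie within $H$. Its arcs outside $H$ then form a nonempty closed directed walk of positive arcs in $G/H$. This is impossible, because on $E\setminus H$ the function $r$ is the remainder found in Step 6. ∎

**Theorem 3.7** The median method finds a maximal circulation, or a blocking flow, in $O(\log^2n)$ stages. Each stage consists of at most one small problem, the canceling of disjoint sets with at most $3n$ arcs in all, and other deterministic computations that take polylogarithmic time and $\tilde O(m)$ work.

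*Proof:* Correctness is Lemma 3.6. By Lemma 3.5, the recursion has depth $O(\log n)$. Step 2 is a binary search with $O(\log n)$ calls to *Cover*. By Lemmas 3.2 and 3.4, an invocation solves $O(\log n)$ small problems and cancels $O(\log n)$ sets, apart from its recursive calls.

Invocations at the same depth have disjoint arc sets. Define the rank of a graph to be the size of a spanning forest. The ranks of $G/H$ and $(V,H)$ sum to that of $G$, and $J\subseteq H$. Hence the ranks at any one depth sum to at most $n$. Once isolated vertices are discarded, these graphs have at most $2n$ vertices altogether.

Run the invocations at each depth in lockstep, performing Steps 1–5 on the way down and Steps 7–8 on the way up. The disjoint union of their simultaneous small problems is one small problem. Each set to be canceled is a union of three forests, so these sets have at most $3n$ arcs in all.

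The remaining operations are the primitives listed in Section 1, division by powers of $N$, multiplication by integers of magnitude $N^{O(1)}$, and the rounding of quotients of magnitude $N^{O(1)}$. The last three take $O(\log n)$ steps each, by halving, doubling and binary search. ∎

## 4 A Parallel Implementation

It remains to solve the small problems and to choose the circuits in each round of canceling. For the second task we may concentrate on cubic graphs, in which we allow parallel edges.

**Lemma 4.1** Given a set $Y$ of $k$ arcs, we can find, in polylogarithmic time with $O(k)$ processors, $c$ arc-disjoint circuits of $Y$ and an undirected cubic graph $Z$ with $h=O(k)$ vertices, where $c+h\ge\nu(Y)$. Any $j$ edge-disjoint circuits of $Z$ yield, within the same bounds, a total of $c+j$ arc-disjoint circuits of $Y$.

*Proof:* Ignore directions, and expand each vertex of degree greater than three into a path of vertices of degree three. This preserves $\nu$. The new edges form a forest, so contracting them turns edge-disjoint circuits into arc-disjoint circuits of $Y$.

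Delete all bridges and then all isolated vertices. This also preserves $\nu$, and it leaves only degrees two and three. Set aside the $c$ components in which all degrees are two; each is a circuit. In the other components, suppress the vertices of degree two to obtain $Z$. This graph has $3h/2$ edges and at most $h/2$ components, so $\nu(Y)-c=\nu(Z)\le h$. ∎

**Lemma 4.2** In a cubic graph with $h\ge2$ vertices, $\Omega(h/\log h)$ edge-disjoint circuits can be found deterministically in polylogarithmic time with polynomially many processors.

*Proof:* Let $\ell=4\lceil\log_2h\rceil$. There are $O(h2^\ell)=O(h^5)$ walks of length at most $\ell$ that repeat no edge, so we can list all circuits of length at most $\ell$. Select a maximal edge-disjoint family of them with the deterministic maximal independent set algorithm of Luby [18].

The edges not used by the family form a simple graph with no circuit of length at most $\ell$. By the theorem of Alon, Hoory and Linial [1], a graph of average degree $D\ge2$ and girth greater than $2i$ has at least $(D-1)^i$ vertices. Since $(3/2)^{\ell/2}>h$, the average degree of the unused graph is less than $5/2$. So fewer than $5h/4$ of the $3h/2$ edges are unused, and the family has more than $h/(4\ell)$ members. ∎

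By these two lemmas, a round can lower $\nu(Y)$ by an $\Omega(1/\log n)$ fraction. Canceling then takes $O(\log^2n)$ rounds.

For the small problems we use the theorem of Chatterjee et al. [4, Theorem 1.1]: *a maximum-weight perfect matching in a bipartite graph with polynomially bounded edge weights can be found in NC.* Subtracting all weights from a constant gives the same result for minimum weight.

The reduction to matching is standard (compare [16]). Our small problems have no loops, because of Step 1. Replace each arc by as many unit-capacity copies as its capacity. For each unit arc $a$, create a left vertex $a'$ and a right vertex $a''$, joined by an edge of weight zero. Whenever the head of $a$ is the tail of $b$, join $a'$ to $b''$ by an edge whose weight is the cost of $a$. A perfect matching is a permutation of the unit arcs. The arcs that it does not fix form closed directed walks, and hence a circulation whose cost is the weight of the matching. Conversely, a cycle decomposition of an integral circulation gives a perfect matching of the same cost. Thus small problems are in NC.

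**Theorem 4.3** In any network with nonnegative real capacities, a blocking flow and a maximal circulation can be found deterministically in $\log^{O(1)}n$ time with $n^{O(1)}$ processors, in the model of Section 1. For integer capacities written in binary, an integral blocking flow and an integral maximal circulation can be found in NC.

*Proof:* The first statement follows from Theorem 3.7 and the implementations just given.

Suppose that the capacities are $b$-bit integers. Each parallel step extends the numbers in use by at most one bit on either side of the binary point. All numbers therefore have $b+\log^{O(1)}n$ bits, and each arithmetic operation is in NC.

The resulting maximal circulation $x$ may be fractional. By the integrality theorem for flows, there is an integral circulation $x'$ with $\lfloor x\rfloor\le x'\le\lceil x\rceil$. To find one, we need a zero-one function on the fractional arcs with excess $\partial(x-\lfloor x\rfloor)$. These excesses are integers of magnitude less than $N$. After attaching a source and a sink to supply and absorb them, and a return arc of cost $-1$, this is one more small problem. Since $u$ is integral, $x'\le u$, and $x'$ saturates every arc that $x$ does. Thus $x'$ is maximal. ∎

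## 5 An Implementation with Few Processors

Both the matching algorithm and the enumeration in Lemma 4.2 need many processors. In this section we replace them. We settle for fewer circuits per round, found at nearly linear cost.

**Lemma 5.1** In a cubic graph with $h\ge2$ vertices, $\Omega(\sqrt h)$ edge-disjoint circuits can be found deterministically in polylogarithmic time with $O(h)$ processors.

*Proof:* Let $p=\lceil6\sqrt h\,\rceil$, and compute a spanning forest. A tree with $k\ge2$ vertices and maximum degree at most three has an edge whose removal leaves at least $(k-1)/3$ vertices on each side: take the edge from a centroid to its largest branch. In parallel, split every tree with more than $p$ vertices at such an edge, and repeat. After $O(\log h)$ repetitions the vertices are partitioned into connected *pieces* of size at most $p$. Each piece is a whole component or has at least $p/3$ vertices.

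Take one circuit from each piece whose induced subgraph has one. This includes every piece that is a whole component. The other pieces induce trees, and there are at most $3h/p\le\sqrt h/2$ of them. Call two of these pieces adjacent if at least two edges join them, and find a maximal matching for this relation [13]. Take one circuit from the union of each matched pair.

Suppose that we have taken $j$ circuits. They are disjoint, and the pieces used contain at most $2jp$ vertices, which meet at most $6jp$ edges. At most $h$ edges lie inside unused pieces. By maximality, any two unused pieces are joined by at most one edge, which accounts for at most $h/8$ further edges. Therefore
$$3h/2\le6jp+h+h/8,$$
and $j\ge h/(16p)$. ∎

By Lemmas 4.1 and 5.1, a round can lower $\nu(Y)$ by $\Omega(\sqrt{\nu(Y)})$. The sets canceled in one stage have at most $3n$ arcs in all. Canceling them thus takes $O(\sqrt n)$ rounds, for a total of $\tilde O(\sqrt n)$ time and $\tilde O(n^{3/2})$ work.

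For the small problems we now use the theorem of van den Brand et al. [3, Theorem 1.2]: *for polynomially bounded integer capacities and costs, an exact minimum-cost maximum flow can be found with high probability in $\tilde O(\sqrt n)$ time and $\tilde O(m+n^{3/2})$ work.* Their algorithm ends by rounding, so the flow it returns is integral.

To put a small problem in this form, saturate the arcs of negative cost, pass to the residual graph, and attach a source and a sink that supply and absorb the resulting imbalances. Parallel arcs cause no difficulty, since our small problems use only a constant number of distinct costs. We can merge parallel arcs of equal cost, and separate the others by routing them through one extra copy of their tail for each cost.

Theorem 3.7, a union bound over the $O(\log^2n)$ stages, and the usual scheduling of work onto processors [14] give our second result.

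**Theorem 5.2** In any network with nonnegative real capacities, a blocking flow and a maximal circulation can be found with high probability in $\tilde O(\sqrt n)$ time with $n+m/\sqrt n$ processors, in the model of Section 1 with random bits. The total work is $\tilde O(m+n^{3/2})$.

The minimum-cost circulation algorithm of [10] performs $O(n\log(nC))$ iterations when the costs are integers of magnitude at most $C$. An iteration consists of a blocking flow computation, a reachability computation, and local updates of flows and prices. Reachability is in NC, and it can also be computed within the bounds of Theorem 5.2 [3, Corollary 1.5]. We obtain the following improvement of the $O(n^2\log n\log(nC))$ time bound in [9].

**Corollary 5.3** In the model of Section 1, a minimum-cost circulation with real capacities and integer costs of magnitude at most $C$ can be found deterministically in $\tilde O(n\log(nC))$ time with $n^{O(1)}$ processors. If $\log C=n^{O(1)}$, it can also be found with high probability in $\tilde O(n^{3/2}\log(nC))$ time with $n+m/\sqrt n$ processors.

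## 6 Concluding Remarks

Our results also apply to removing cycles from a flow. If a flow $f$ is used as the capacity function, a remainder is a flow $f'\le f$ of the same value whose positive arcs are acyclic. Such a flow can therefore be found within the bounds of Theorems 4.3 and 5.2.

Several questions remain. The number of processors in Theorem 4.3 is a large polynomial. Making it nearly linear would give a reachability algorithm for acyclic graphs with polylogarithmic time and nearly linear work, which is itself an open problem. A more modest goal is to cancel circuits within those bounds. By Theorem 3.7, blocking flows with real capacities would then cost no more than small problems, up to polylogarithmic factors.

The reduction of Section 3 is elementary, and together with Lemmas 4.1 and 4.2 and the algorithm of [19] it already places the blocking flow problem in randomized NC. The result of [4] is needed only to remove the randomness. We do not know whether polylogarithmic time can be achieved without a matching algorithm, even for unit capacities.
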